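# Memory Bounds for Sleeping Bandits: The Price of Partial Information

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much an on-line algorithm must remember in order to compete with the best ordering of $n$ actions, at most $K$ of which are awake in each of $T$ rounds. Under bandit feedback, Exp4 has regret $\tilde O(\sqrt{nKT})$ and can be run from a log of the game that takes $\tilde O(KT)$ bits. We show that much smaller summaries cannot give this guarantee. Fix $\alpha>0$, let $K$ exceed a suitable constant, and let $nK\le T\le n^{O(1)}$. Every bandit algorithm that keeps $M\ge T/n$ bits between rounds has regret at least
$$n^{-\alpha}\min\Big\{T,\; TK\sqrt{n/M},\;\big(n^3K^2T^3/M\big)^{1/4}\Big\}$$
on some instance with i.i.d. rounds. The bound needs no computational assumption, and it is tight up to a factor $O(n^\alpha\log n)$ for $K^2T/n\le M\le KT$. For polynomial horizons that exceed $nK$ by a polynomial factor, near-optimal bandit regret therefore requires nearly $KT$ bits. With full information, $T$ bits suffice for the same regret.

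**Keywords** Online algorithms · Sleeping bandits · Regret · Memory lower bounds

## 1 Introduction

In a sleeping decision problem, an algorithm is repeatedly shown a subset of $n$ actions and has to select one of them. It then sees the rewards of all the actions shown (the *best expert* setting), or only the reward of its own selection (the *multi-armed bandit* setting). Kleinberg, Niculescu-Mizil and Sharma (2010) proposed comparing such an algorithm with the best fixed ordering of the actions. They determined the optimal regret in both settings, up to a factor $O(\sqrt{\log n})$.

Their algorithms are of two kinds. When each action has a fixed reward distribution, two counters per action are enough. For adversarial rewards, they run Hedge or Exp4 over all $n!$ orderings, and they ask whether this can be made efficient. We study one resource in that question, the memory carried from round to round. The $n!$ weights need not be stored, because they can be recomputed from a log of the game. If at most $K$ actions are awake at a time, the log takes $\tilde O(KT)$ bits after $T$ rounds. Can an algorithm with near-optimal regret keep substantially less?

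For bandits on polynomial horizons, we show that it cannot. Restarting Exp4 whenever its log fills $M\le KT$ bits gives regret $\tilde O(TK\sqrt{n/M})$. For $K$ above a constant and $nK\le T\le n^{O(1)}$, we prove that this rate, capped at $T$, is nearly optimal for all $M\ge K^2T/n$. For $T/n\le M<K^2T/n$ we prove a lower bound that continues to grow as $M$ decreases, although we do not match it.

These bounds depend on the feedback being partial. With full information, $\tilde O(nK/\varepsilon^2)$ bits give average regret $\varepsilon$ once $T$ exceeds $\tilde O(n/\varepsilon^2)$. This is the length of a hypothesis, times the length of an example, times $1/\varepsilon^2$. No argument that also applies to full information can prove more. In the range where it is tight, our bound is nearly $nK^2/\varepsilon^2$.

For example, allow arbitrary awake sets and take $T\approx n^{2.1}$. Exp4 has average regret $\tilde O(n^{-0.05})$, and a full-information algorithm achieves the same with $n^{2.1}$ bits. Yet every bandit algorithm with $n^{2.9}$ bits has worst-case average regret $n^{-o(1)}$.

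The proof has to overcome two difficulties. First, hiding a single good arm is not enough, since an algorithm can examine the candidates one after another in the same space. The good arm has to move unpredictably, even though a fixed ordering must be able to follow it. We arrange this with a convexity construction that is random at every scale (Lemma 5). Second, a lucky guess about the good arm's location can have inverse-polynomial probability, which is too large for a union bound over all rounds. We therefore treat short and long time intervals separately, using a score whose low moments can be computed on pure noise (Lemmas 10 and 11).

### 1.1 Terminology and Conventions

We write $[n]=\{1,\dots,n\}$, and $\tilde O$ hides factors polylogarithmic in $n$. In round $t$ the algorithm sees a nonempty set $A_t\subseteq[n]$ with $|A_t|\le K$ and selects $I_t\in A_t$. Each awake action $i$ has a reward $r_i(t)\in[0,1]$. Taking $K=n$ removes the restriction on awake sets.

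For an ordering $\sigma$, let $\sigma(A)$ be the first element of $A$ under $\sigma$. The *regret* is
$$\mathbb E\Big[\max_\sigma\sum_{t=1}^T r_{\sigma(A_t)}(t)-\sum_{t=1}^T r_{I_t}(t)\Big].$$
All adversaries in this paper are oblivious. An instance is *i.i.d.* if the pairs $(A_t,r(t))$ are independent draws from one distribution. Within a round, the rewards may depend on the awake set. Such instances belong to the adversarial model of Kleinberg et al., but in general not to their stochastic model.

An algorithm has *$M$ bits of memory* if its state $V_t$ after round $t$ ranges over a set of at most $2^M$ values, with $V_0$ fixed. The action $I_t$ is an arbitrary function of $t$, $V_{t-1}$ and $A_t$. The state $V_t$ is an arbitrary function of these and the feedback. Both functions may depend on $n,K,T$ and on an unlimited read-only random string. Computation within a round is free.

### 1.2 Related Work

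*Sleeping experts and bandits.* Kleinberg et al. (2010) give bandit regret bounds $\Omega(n\sqrt T)$ and $O(n\sqrt{T\log n})$. They also show that, unless $\mathrm{RP}=\mathrm{NP}$, low regret cannot be obtained in polynomial time by sampling an ordering independently of the awake set. Kanade and Steinke (2014) reduce agnostic learning of disjunctions to sleeping experts, and we borrow their device of encoding Boolean variables by the availability of highly ranked actions. Hazan, Kale and Shalev-Shwartz (2012) give an efficient, near-optimal algorithm for two awake experts. These results do not bound memory.

*Regret with bounded memory.* For ordinary experts against an oblivious adversary, Srinivas, Woodruff, Xu and Zhou (2022) and Peng and Rubinstein (2023) establish the trade-off $\sqrt{nT/M}$, up to polylogarithmic factors, for $\operatorname{polylog}(nT)\le M\le n$. Brukhim, Cesa-Bianchi and Ciliberto (2026) study memory in adversarial bandits. When every action is always awake, one number per action suffices. The memory required here grows almost linearly with $T$.

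*Memory–sample trade-offs.* Raz (2016) proved that learning parities needs quadratic memory or exponentially many samples. Later work covers sparse parities (Kol, Raz & Tal, 2017), problems defined by extractors (Garg, Raz & Tal, 2018), and natural classes with nearly minimal samples (Brown, Bun & Smith, 2022). For parities with label bias $\varepsilon$, Garg, Kothari, Liu and Raz (2021) proved a memory bound $\Omega(n^2/\varepsilon)$. Two recent preprints improve it to the optimal $\Omega(n^2/\varepsilon^2)$ (arXiv:2612.49123; arXiv:2612.50783). These are the closest results to ours that we know. They concern supervised learning, and so cannot supply the additional factor $K$.

*Techniques.* Stopping a computation when it has learned too much follows Raz (2017). Conditioning on the state before a round together with a later state follows the information measure of Braverman, Garg and Woodruff (2020). The round-by-round hybrid argument is standard in streaming; see Kapralov, Khanna and Sudan (2015). The use of convexity to obtain unique intersections goes back to Behrend (1946), Ruzsa and Szemerédi (1978), and Alon, Moitra and Sudakov (2012).

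## 2 Regret with Bounded Memory

We begin with two upper bounds. Both are routine applications of restarting, and they serve to calibrate the lower bound.

### 2.1 Best Expert Setting

Algorithm 1, which we call REPLAY, takes a base algorithm and a block length $B$. Its only state is a log of the current block.

```
for t = 1 to T do
    Recompute the base algorithm's weights on all orderings from the log
    Draw an ordering σ according to these weights and play σ(A_t)
    Replace each observed reward r by an independent Bernoulli(r) bit
    if B divides t then erase the log
    else append A_t, the action played and these bits to the log
end
```
**Algorithm 1:** REPLAY.

**Theorem 1** *With full information and $M\ge1$ bits, REPLAY with Hedge has regret*
$$O\Big(\sqrt{nT\log n}+T\sqrt{nK/M}\,\log n\Big).$$

*Proof* A log entry takes $O(K\log n)$ bits, and at most $B-1$ entries are kept between rounds. We can therefore take $B\le T$ with $B=\Omega(\min\{T,M/(K\log n)\})$.

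Fix the adversary's sequence and its best ordering. Rounding preserves the expected reward of this ordering and of the algorithm. Hedge over $n!$ experts has regret at most $\sqrt{(B/2)\ln n!}$ in each block (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). There are at most $2T/B$ blocks. □

### 2.2 Multi-Armed Bandit Setting

#### 2.2.1 Upper Bound (Algorithm: REPLAY)

**Theorem 2** *With bandit feedback and $M\ge1$ bits, REPLAY with Exp4 has regret*
$$O\Big(\sqrt{nKT\log n}+TK\sqrt{n/M}\,\log n\Big).$$

*Proof* Label the awake arms in each round by elements of $[K]$, so that every ordering becomes an expert recommending a label. Exp4 (Auer et al., 2002), in its version without forced exploration, plays only recommended labels. Its regret in a block is at most $\sqrt{2BK\ln n!}$ (Lattimore & Szepesvári, 2020, Theorem 18.1). The rest is as in Theorem 1. □

#### 2.2.2 Lower Bound

The following is our main result.

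**Theorem 3** *For every $\alpha\in(0,1]$ and $\zeta\ge2$ there is a constant $K_0$ with the following property. Let*
$$K_0\le K\le n,\qquad nK\le T\le n^\zeta,\qquad M\ge T/n.$$
*For every bandit algorithm with $M$ bits of memory, there is an i.i.d. instance with rewards in $\{0,1\}$ on which its regret is at least*
$$n^{-\alpha}\min\Big\{T,\;TK\sqrt{n/M},\;\big(n^3K^2T^3/M\big)^{1/4}\Big\}.$$

Before proving it, we record two consequences.

**Corollary 4** *Let $\alpha<1/8$, and let $n,K,T$ be as in Theorem 3.*

*(a) If $K^2T/n\le M\le KT$, the minimax regret of $M$-bit bandit algorithms lies between $n^{-\alpha}$ and $O(\log n)$ times $\min\{T,TK\sqrt{n/M}\}$.*

*(b) If $T>n^{1+4\alpha}K$, a bandit algorithm with regret at most $n^\alpha\sqrt{nKT}$ on all i.i.d. instances needs at least $n^{-8\alpha}KT$ bits.*

*Proof* The second term in Theorem 3 is at most the third exactly when $M\ge K^2T/n$. With Theorem 2, this gives (a).

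For (b), suppose that $M<n^{-8\alpha}KT$. We may increase $M$ to $T/n$, if necessary, without violating this inequality. The second and third terms are then both at least
$$\sqrt{nKT}\,(KT/M)^{1/4}>n^{2\alpha}\sqrt{nKT}.$$
The first term also exceeds $n^{2\alpha}\sqrt{nKT}$. The regret therefore exceeds $n^\alpha\sqrt{nKT}$. □

By Theorem 1, $T$ bits give regret $O(\sqrt{nKT}\log n)$ under full information. At this level of regret, bandit feedback thus raises the memory requirement by a factor of at least $n^{-8\alpha}K$.

## 3 Proof of the Lower Bound

In each round of our instance, one *special* arm has a reward bias of order $\varepsilon$. Its sign depends on a hidden key of $\Theta(n)$ bits and on a few hidden coordinates of the awake set. Informally, predicting the sign takes about $n/\varepsilon^2$ observations of the special arm. Each stored observation costs about $K$ bits, because the relevant coordinates are unknown. Only about one stored observation in $K$ concerns the special arm. The proof shows that these three costs multiply.

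### 3.1 A Moving Arm That an Ordering Can Follow

Let $L\ge0$ and $D\ge1$ be integers, and put
$$C=2^L,\qquad N=(L+1)C,\qquad \kappa=C^D.$$
Choose independent integers $\delta_0,\dots,\delta_{C-1}$. The first is uniform on $[C]$. For $u\ge1$, $\delta_u$ is uniform on $[2^j]$, where $2^j$ is the largest power of two dividing $u$. The function
$$F(u)=\delta_0+\dots+\delta_u$$
is strictly increasing and is at most $C+LC/2\le N$. From $D$ independent copies, define $f:\{0,\dots,C-1\}^D\to[N]^D$ by
$$f(u)=(F_1(u_1),\dots,F_D(u_D)).$$

**Lemma 5** *(a) For all $u$ and $\xi$, $\Pr[f(u)=\xi]\le1/\kappa$.*

*(b) For independent uniform arguments $u^1,\dots,u^q$,*
$$\mathbb E_{u^1,\dots,u^q}\max_{\xi^1,\dots,\xi^q}\Pr_f\big[f(u^i)=\xi^i\text{ for all }i\big]\le\Big(\frac{(2q(L+1))^D}{\kappa}\Big)^q.$$

*(c) For every outcome of $f$, its image can be ordered so that, for every $u$, the point $f(u)$ comes first among the image points $\xi$ satisfying $\langle u,\xi\rangle=\langle u,f(u)\rangle$.*

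*Proof* Part (a) follows from the uniformity of $\delta_0$ in each coordinate.

The expression in (b) factors over coordinates, so let $D=1$. For $u<u'$, let $2^j$ be the largest power of two not exceeding $u'-u$. The interval $(u,u']$ contains a multiple of $2^j$. Hence $F(u')-F(u)$ takes any given value with probability at most $2^{-j}\le 2/(u'-u+1)$. The last bound also holds when $u=u'$.

Increments over disjoint intervals are independent. Sorting the $q$ arguments, and summing over the smallest one and the successive gaps, bounds the expectation by
$$\frac{q!}{C^q}\cdot C\cdot\frac1C\cdot\Big(\sum_{i=1}^C\frac2i\Big)^{q-1}\le\Big(\frac{2q(L+1)}C\Big)^q.$$

For (c), consider one coordinate and put $\psi(u')=\sum_{i=1}^{u'}(i-\frac12)\delta_i$. As $u'$ increases from $i-1$ to $i$, the quantity $\psi(u')-uF(u')$ changes by $(i-\frac12-u)\delta_i$. It is therefore minimized uniquely at $u'=u$.

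Let $\Psi(u')$ be the sum of these functions $\psi$ over the coordinates. Then $\Psi(u')-\langle u,f(u')\rangle$ is minimized uniquely at $u'=u$. Order the points $f(u')$ by increasing $\Psi(u')$, breaking ties arbitrarily. On the hyperplane in (c) the inner product is constant, so $f(u)$ comes first. □

### 3.2 The Instance

*Parameters.* Let $d=\lceil9\zeta/\alpha\rceil$ and $R=T^{1/d}$, so that $R^9\le n^\alpha\le n$. Set
$$p=4d,\qquad q=2pd,\qquad k=6pd,\qquad D=2d,\qquad \lambda=\lceil2p\ln T\rceil,\qquad \ell=n/R^2.$$
Note that $R^{-q}=T^{-2p}$ and $e^{-\lambda}\le T^{-2p}$. We take $K_0\ge\max\{2k,8q\}$. Since $T\ge K_0$, a large enough $K_0$ also ensures the following.

> (∗) Each of the finitely many factors $c_1(\ln T)^{c_2}$ arising below, with $c_1,c_2$ depending only on $d$, is at most $R$.

Let $L$ be the largest integer for which $N^D\le K/4$, and put
$$\nu=\Big\lfloor\frac n{2k}\Big\rfloor,\qquad m=\Big\lfloor\frac K{4q}\Big\rfloor,\qquad J=\Big\lfloor\frac n{4N^D}\Big\rfloor.$$
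Then $0\le L\le\log_2T$, and
$$\kappa\ge\frac K{4(2L+4)^D},\qquad J\kappa\ge\frac n{8(L+1)^D},\qquad CN\le K^{2/D}\le R.\tag{1}$$
Finally, let
$$\varepsilon=R^{-6}\min\Big\{1,\;K\sqrt{n/M},\;\big(n^3K^2/(MT)\big)^{1/4}\Big\}.\tag{2}$$
To prove Theorem 3, it suffices to force regret $\varepsilon T/R^3$.

*Awake sets.* There are *key arms* indexed by $[k]\times[\nu]$, *feature arms* indexed by $[q]\times[m]$, and *target arms* indexed by $[J]\times[N]^D$. These number at most $n$, and any other arms never wake. The first index of a target arm is its *group*.

Each round has an independent uniform *context* $X=(a,x,g,u,h)$, where
$$a\in[\nu]^k,\quad x\in\{\pm1\}^{q\times m},\quad g\in[J],\quad u\in\{0,\dots,C-1\}^D,\quad h\in\{0,\dots,DCN-1\}.$$
The awake arms are

- the key arms $(i,a_i)$ for $i\in[k]$;
- the feature arms $(i,j)$ with $x_{i,j}=-1$;
- the target arms $(g,\xi)$ with $\langle u,\xi\rangle=h$.

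There are at most $k+K/2\le K$ of them. We reveal the entire context to the algorithm, which can only help it.

*Rewards.* The hidden parameter is $\theta=(z,c,\mathbf f)$. Here $z\in\{\pm1\}^{k\times\nu}$ and $c\in[m]^q$ are uniform, $\mathbf f=(f_1,\dots,f_J)$ consists of copies of the map in Section 3.1, and all of these are independent. Write
$$\chi_a(z)=\prod_{i=1}^kz_{i,a_i},\qquad \chi_c(x)=\prod_{i=1}^qx_{i,c_i}.$$
The special arm of a round is $(g,f_g(u))$. If it is awake, its reward is Bernoulli with mean $(1+\varepsilon\chi_a(z)\chi_c(x))/2$. All other rewards are independent fair bits. Each value of $\theta$ defines an i.i.d. instance.

**Lemma 6** *There are orderings $\sigma_\theta$ whose expected reward per round, averaged over $\theta$, is at least $\frac12+\frac\varepsilon2R^{-2}$.*

*Proof* Call the key arms with $z_{i,j}=-1$ and the feature arms $(i,c_i)$ *blockers*. Rank the blockers first. Next, for each $g$, rank the target arms in the image of $f_g$ as in Lemma 5(c). Put all other arms last.

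With probability $2^{-k-q}/(DCN)$, no blocker is awake and $h=\langle u,f_g(u)\rangle$. The ordering then selects the special arm, and $\chi_a(z)=\chi_c(x)=1$. In every other case it selects a blocker or the special arm is asleep, so its reward is fair. By (1) and (∗), the stated probability is at least $R^{-2}$. □

### 3.3 A Stopping Time

We bound the algorithm's reward on average over $\theta$. By conditioning on its random string, we may assume it is deterministic. From now on, subscripts on contexts and their components denote rounds. Let
$$b_j=2r_{I_j}(j)-1,\qquad y_j=b_j\chi_c(x_j),\qquad \eta_j=\mathbf 1\{I_j\text{ is the special arm of round }j\}.$$
The *transcript* is the sequence $(X_j,b_j)_{j\le T}$. It determines all states and actions.

Consider experiments of the following form. First draw $\theta$. In round $j$, draw $X_j$, compute $I_j$, choose a sign $w_j$, and draw $b_j$ with mean $\varepsilon\eta_jw_j\chi_c(x_j)$. The actual game, denoted $P$, uses $w_j=\chi_{a_j}(z)$. The null experiment $Q$ uses a fresh fair sign for $w_j$. It has two properties, the second by Bayes' rule.

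- **(Q1)** The pairs $(X_j,b_j)$ are independent, uniform, and independent of $\theta$.
- **(Q2)** Given $\theta$ and the transcript, the $w_j$ are independent with means $\varepsilon\eta_jy_j$.

Write $P_\theta$ for $P$ conditioned on $\theta$. The states form a Markov chain under $P_\theta$ and under $Q$, with the same possible transitions.

**Definition 7** For $s<t$, let $\Lambda_{s,t}=P_\theta(V_t\mid V_s)/Q(V_t\mid V_s)$. An interval of rounds is *dyadic* if it has the form $(i2^l,(i+1)2^l]\subseteq(0,T]$. Let $\tau$ be the first $t$ such that $\Lambda_{s,t}>e^\ell$ for some dyadic $(s,t]$, with $\tau=\infty$ if there is none.

Given a fixed set of at most $p$ *marked* rounds, the *record* $\rho_t$ consists of $c$, $\mathbf f$, $V_t$, and the tuples $(V_{j-1},X_j,b_j,w_j)$ for all marked $j\le t$.

Theorem 3 follows from the next two lemmas. The first says that, before time $\tau$, a record does not predict the next key parity.

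**Lemma 8** *For every $t$ and every set of at most $p$ marked rounds,*
$$\sum_\rho\mathbb E_a\Big|\mathbb E_P\big[\chi_a(z)\mathbf 1\{\rho_t=\rho,\ \tau>t\}\big]\Big|\le T^{-3p},$$
*where $a$ is uniform on $[\nu]^k$.*

*Proof* For each possible record $\rho$, define
$$\Phi_\rho(z)=\frac{P(\rho_t=\rho,\ \tau>t\mid z)}{Q(\rho_t=\rho)}.$$
We first show that $\Phi_\rho\le e^\Gamma$, where $\Gamma=(p+2)\lambda\ell$.

The unmarked rounds up to $t$ form at most $p+1$ intervals, and the record determines the states at their endpoints. Each of these intervals splits into at most $2(1+\log_2T)\le\lambda$ dyadic intervals. On the event $\tau>t$, the transition across each dyadic piece is at most $e^\ell$ times as likely under $P_\theta$ as under $Q$. The outcome of a marked round is at most twice as likely, since only the choice of $w_j$ differs. Multiplying these bounds and summing over the intermediate states gives $\Phi_\rho\le2^pe^{(p+1)\lambda\ell}\le e^\Gamma$.

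The hypercontractive inequality (O'Donnell, 2014, Chapter 9) implies that, for $0<\delta\le1$, the squared degree-$k$ Fourier coefficients of a function $\Phi$ on the cube sum to at most $\delta^{-k}\|\Phi\|_{1+\delta}^2$. The $\chi_a$ are $\nu^k$ distinct characters of degree $k$. Taking $\delta=1/\Gamma$ and applying Cauchy–Schwarz,
$$\mathbb E_a\big|\mathbb E_z[\Phi_\rho\chi_a]\big|\le(\Gamma/\nu)^{k/2}\|\Phi_\rho\|_{1+1/\Gamma}\le(\Gamma/\nu)^{k/2}\big(e\,\mathbb E_z\Phi_\rho\big)^{\Gamma/(\Gamma+1)}.$$
Now average with weights $Q(\rho_t=\rho)$. The average of $\mathbb E_z\Phi_\rho$ is at most 1, so Jensen's inequality gives the bound $e(\Gamma/\nu)^{k/2}$. By (∗),
$$\Gamma/\nu\le4k(p+2)\lambda/R^2\le1/(eR).$$
The bound is thus at most $R^{-k/2}=T^{-3p}$. □

**Lemma 9** $P(\tau\le T)\le24R^{-4}$.

We prove Lemma 9 in the next two subsections.

*Proof of Theorem 3:* The algorithm's expected reward in round $t$ is
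$$\tfrac12+\tfrac\varepsilon2\,\mathbb E_P[\eta_t\chi_c(x_t)\chi_{a_t}(z)].$$
Mark no rounds. The factor $\eta_t\chi_c(x_t)$ has absolute value at most 1 and is a function of $\rho_{t-1}$ and $X_t$. The context $X_t$ is independent of $\theta$ and of the past. Splitting according to whether $\tau>t-1$, Lemmas 8 and 9 bound the expectation by $T^{-3p}+24R^{-4}\le R^{-3}$.

By Lemma 6, the regret averaged over $\theta$ is at least
$$\tfrac12\varepsilon T(R^{-2}-R^{-3})\ge\varepsilon T/R^3.$$
This remains true after averaging over the algorithm's random string, so some $\theta$ forces this much regret. Equation (2) and $R^9\le n^\alpha$ complete the proof. □

### 3.4 From Likelihood Ratios to Scores

Define a third experiment $\tilde P$. It uses $w_j=\chi_{a_j}(z)$ for $j\le\tau$ and fresh fair signs afterwards. It agrees with $P$ through round $\tau$.

The *header* of round $j$ is $O_j=(V_{j-1},a_j,g_j,u_j,h_j,I_j)$. Together with $\mathbf f$, it determines $\eta_j$. Fix an interval $(s,t]$. For $j\in(s,t]$, a state $v$ and $c'\in[m]^q$, let
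$$\beta_j^v(c')=\mathbb E_Q[b_j\chi_{c'}(x_j)\mid O_j,\ V_t=v],$$
with value zero if the conditioning event is impossible. Put $\beta_j=\beta_j^{V_t}(c)$. This measures what the state at time $t$ retains about $y_j$. The *score* of the interval is
$$S=\varepsilon\sum_j\eta_jw_j\beta_j.$$
Here and below, sums over $j$ run over $(s,t]$. Note that $|S|\le T$.

**Lemma 10** $\mathbb E_P[\Lambda_{s,t}e^{-S}]\le1$ *and* $\mathbb E_{\tilde P}[e^{-S}]\le1$.

*Proof* Work under either $P$ or $\tilde P$. Given $\theta$ and the past, $O_j$ has the same law as under $Q$. Given also $O_j$ and $w_j$, the pair $(x_j,b_j)$ has density $1+\varepsilon\eta_jw_jy_j$ relative to its law under $Q(\cdot\mid O_j)$.

Fix $v$ and let $\varphi_j=Q(V_t=v\mid V_j)$. Then
$$\mathbb E[\varphi_j\mid\theta,\text{past},O_j,w_j]=Q(V_t=v\mid O_j)\big(1+\varepsilon\eta_jw_j\beta_j^v(c)\big).$$
The average of $Q(V_t=v\mid O_j)$ over $O_j$ is $\varphi_{j-1}$. Since $1+x\le e^x$, the process
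$$\varphi_j\exp\Big(-\varepsilon\sum_{i=s+1}^j\eta_iw_i\beta_i^v(c)\Big)$$
is a supermartingale. Consequently,
$$\mathbb E[\mathbf 1\{V_t=v\}e^{-S}\mid\theta,V_s]\le Q(V_t=v\mid V_s).$$
Summing over $v$ gives the second claim. For the first, multiply by $P_\theta(V_t=v\mid V_s)/Q(V_t=v\mid V_s)$ before summing. □

The next lemma is the reason for introducing $\tilde P$. Its error term does not involve the probability of stopping.

**Lemma 11** *For $1\le i\le p$, $\big|\mathbb E_{\tilde P}[S^i]-\mathbb E_Q[S^i]\big|\le1$.*

*Proof* Fix at most $p$ marked rounds. Under $\tilde P$, compare the law of $(\rho_{j-1},a_j,w_j)$ with the law obtained by replacing $w_j$ with a fresh fair sign. On the event $\tau\le j-1$, the sign is already fresh. By Lemma 8, the total variation distance is therefore at most $T^{-3p}/2$.

The record $\rho_j$ is generated from this triple by the same random rule under $\tilde P$ and $Q$. By induction, the two laws of $\rho_t$ are within distance $T^{1-3p}/2$.

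Expand $S^i$ into at most $T^p$ products. Each has absolute value at most 1, and is a function of $\rho_t$ when the rounds appearing in it are marked. The total difference in expectation is at most $T^p\cdot T^{1-3p}\le1$. □

### 3.5 Scores in the Null Experiment

Until the proof of Lemma 9, all probabilities refer to $Q$. We begin with a concentration inequality. Given $\theta$, $V_t$, the transcript before round $j$, and $O_j$, the sign $y_j$ has mean $\beta_j$, by the Markov property. Let $\omega_j=1$ for all $j$, or let $\omega_j=\eta_j$ for all $j$. In either case, applying Hoeffding's lemma round by round gives
$$\mathbb E\exp\Big(\pm\tfrac12\sum_j\omega_j\beta_j(y_j-\beta_j)-\tfrac18\sum_j\omega_j\beta_j^2\Big)\le1.$$
Thus, except with probability $2e^{-\lambda}$,
$$\Big|\sum_j\omega_j\beta_jy_j-\sum_j\omega_j\beta_j^2\Big|\le\tfrac14\sum_j\omega_j\beta_j^2+2\lambda.\tag{3}$$

The following lemma is the only place where the limit on memory is used. It says that a state retains the signs of not many more than $M/K$ rounds. Put
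$$m'=\lceil m/R\rceil,\qquad G=80\lambda\big(M/m'+q\ln m+\lambda\big).$$
We have $M\ge T/n\ge K$ and $m'\ge K/(8qR)$. Hence (1) and (∗) give
$$G/\kappa\le R^2M/K^2.\tag{4}$$

**Lemma 12** *Except with probability $5T^{-2p}$, we have $\sum_j\beta_j^2\le G$.*

*Proof* Call round $j$ *rare* if the action $I_j$ had probability less than $e^{-2\lambda}$, given the other components of $O_j$. The probability that some round is rare is at most $nTe^{-2\lambda}\le e^{-\lambda}$.

Call $c^1,\dots,c^{m'}\in[m]^q$ *separated* if there is a coordinate in which they are all distinct. For uniform $x$, the signs $\chi_{c^i}(x)$ are then independent. Fix a separated tuple and a state $v$, and condition on the past and on the header of a round $j$ that is not rare. Let
$$Z=\sum_i\beta_j^v(c^i)\chi_{c^i}(x_j),\qquad U=\sum_i\beta_j^v(c^i)^2.$$

For uniform $x_j$, Khintchine's inequality would give $\mathbb EZ^{2l}\le(2l-1)!!\,U^l\le(lU)^l$ for every integer $l\ge1$. Here $x_j$ is uniform conditioned on an event of probability at least $e^{-2\lambda}$. Under this conditioning,
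$$\mathbb EZ^{2l}\le\big(\mathbb EZ^{2l\lambda}\big)^{1/\lambda}\le e^2(l\lambda U)^l.$$
The sign $b_j$ is fair and independent of $x_j$, and $(2l)!\ge l!\,l^l$. It follows that
$$\mathbb E\exp\Big(\frac{b_jZ}{16\lambda}\Big)=\sum_{l\ge0}\frac{\mathbb EZ^{2l}}{(16\lambda)^{2l}(2l)!}\le\exp\Big(\frac{8\lambda U}{(16\lambda)^2}\Big)=\exp\Big(\frac{U/2}{16\lambda}\Big).$$

Define
$$Y^v(c')=\sum_{j\text{ not rare}}\Big(\beta_j^v(c')\,b_j\chi_{c'}(x_j)-\tfrac12\beta_j^v(c')^2\Big).$$
Applying the preceding estimate in each round gives $\mathbb E\exp\big(\sum_iY^v(c^i)/(16\lambda)\big)\le1$. The probability that $Y^v(c^i)>G/5$ for every $i$ is therefore at most
$$e^{-m'G/(80\lambda)}\le e^{-M}m^{-qm'}e^{-\lambda}.$$

There are at most $2^M$ states and $m^{qm'}$ tuples. Except with probability $e^{-\lambda}$, the set
$$\{c':Y^{V_t}(c')>G/5\}$$
thus contains no separated tuple. In that case each coordinate takes at most $m'-1$ values on this set, so its density in $[m]^q$ is at most $R^{-q}$. The set is determined by the transcript, which is independent of $c$ by (Q1).

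Except with probability $3T^{-2p}$, we now have $\sum_j\beta_jy_j\le\frac12\sum_j\beta_j^2+G/5$. Combining this with (3) for $\omega_j=1$ gives $\sum_j\beta_j^2\le4G/5+8\lambda\le G$. □

We next use the movement of the special arm. Let
$$H=\frac n{\varepsilon^2R^4},\qquad \Delta=\frac{Hn}{R^2}.$$
Call an interval *short* if its length is at most $\Delta$, and *long* otherwise.

**Lemma 13** *Every interval satisfies $\mathbb E_Q[S]\le\varepsilon^2G/\kappa+1$. Every short interval satisfies*
$$\mathbb E_Q[S^p]\le\big(\ell/(2R)\big)^p+1.$$

*Proof* Let $W=\sum_j\eta_j\beta_j^2$. The $\beta_j$ are determined by $c$ and the transcript, and these are independent of $\mathbf f$. By Lemma 5(a),
$$\mathbb E[W\mid c,\text{transcript}]\le\frac1\kappa\sum_j\beta_j^2.\tag{5}$$
Property (Q2) and the definition of $\beta_j$ give
$$\mathbb ES=\varepsilon^2\,\mathbb E\sum_j\eta_j\beta_jy_j=\varepsilon^2\,\mathbb EW.$$
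The first claim follows from (5), Lemma 12, and $\sum_j\beta_j^2\le T$.

Now suppose that the interval is short. We will show that $W\le H$ with high probability. Put $H_0=H/(2\lambda)$. Since $H\ge R^5$, we have $H_0\ge2q$.

Call round $j$ a *hit in group $g$* if $\eta_j=1$ and $g_j=g$. The actions are independent of $\mathbf f$, and the contexts are independent and uniform. By Lemma 5(b), any $q$ specified distinct rounds are all hits in group $g$ with probability at most $\big((2q(L+1))^D/(J\kappa)\big)^q$.

If there are at least $H_0$ hits in the group, there are at least $(H_0/2)^q$ ordered $q$-tuples of distinct hits. By Markov's inequality, (1) and (∗), this has probability at most
$$\Big(\frac{2\Delta(2q(L+1))^D}{H_0J\kappa}\Big)^q\le\Big(\frac{32\lambda(2q)^D(L+1)^{2D}}{R^2}\Big)^q\le T^{-2p}.$$
Except with probability $T^{1-2p}$, every group therefore has fewer than $H_0$ hits.

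Let $W_g$ be the contribution of group $g$ to $W$, and let $W'=\sum_g\min\{W_g,H_0\}$. On the event just described, $W=W'$. Separately, condition only on a value of $c$ and a transcript for which $\sum_j\beta_j^2\le G$. The $W_g$ are then independent, because $W_g$ depends only on $f_g$. Using (5) and the inequality $e^x\le1+2x$ on $[0,1]$, we obtain
$$\mathbb E\,e^{W'/H_0}\le e^{2G/(\kappa H_0)}.$$
So $W'\le2G/\kappa+\lambda H_0$, except with conditional probability $e^{-\lambda}$. By (2) and (4), $\varepsilon^2G/\kappa\le n/R^{10}$, whence $2G/\kappa\le H/2$. Outside these exceptional events and that of Lemma 12, we conclude that $W\le H$.

By (Q2) and Hoeffding's inequality, except with probability $2e^{-\lambda}$,
$$\Big|S-\varepsilon^2\sum_j\eta_j\beta_jy_j\Big|\le\varepsilon\sqrt{2\lambda W}.$$
Combine this with (3) for $\omega_j=\eta_j$, and recall that $\varepsilon^2H=\ell/R^2$ and $\ell\ge R^7$. We obtain
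$$|S|\le\varepsilon^2\big(\tfrac54H+2\lambda\big)+\varepsilon\sqrt{2\lambda H}\le\frac{2\ell}{R^2}+\frac{\sqrt{2\lambda\ell}}R\le\frac\ell{2R}.$$
The exceptional events have total probability at most $(T+10)T^{-2p}\le T^{-p}$. Since $|S|\le T$ always, the second claim follows. □

*Proof of Lemma 9:* Fix a dyadic interval $(s,t]$ with score $S$. By Lemma 10 and Markov's inequality,
$$P(\Lambda_{s,t}>e^\ell,\ S\le\ell/2)\le e^{-\ell/2}\le T^{-4}.$$
Since $P$ and $\tilde P$ agree through round $\tau$,
$$P(\tau=t,\ \Lambda_{s,t}>e^\ell)\le T^{-4}+\tilde P(S>\ell/2).\tag{6}$$

If the interval is short, Lemmas 11 and 13 give $\mathbb E_{\tilde P}[S^p]\le3(\ell/(2R))^p$. As $p$ is even,
$$\tilde P(S>\ell/2)\le3R^{-p}=3T^{-4}.$$

If it is long, we use the inequality $\max\{S,0\}\le S+e^{-S}$. Lemmas 10, 11 and 13, followed by (4), give
$$\tilde P(S>\ell/2)\le\frac2\ell\Big(\frac{\varepsilon^2G}\kappa+3\Big)\le\frac{2R^2}n\Big(\frac{\varepsilon^2R^2M}{K^2}+3\Big).$$

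There are at most $2T$ dyadic intervals, of which at most $2T/\Delta=2\varepsilon^2R^6T/n^2$ are long. Summing (6),
$$P(\tau\le T)\le8T^{-3}+4R^{10}\frac{\varepsilon^4TM}{n^3K^2}+12R^8\frac{\varepsilon^2T}{n^3}.$$
By (2), the second term is at most $4R^{-14}$. Using (2) again, together with $M\ge T/n$ and $K\le n$,
$$\varepsilon^2T\le R^{-12}\big(n^3K^2T/M\big)^{1/2}\le R^{-12}n^3.$$
The third term is thus at most $12R^{-4}$, and the total is at most $24R^{-4}$. □

## 4 Conclusions

We have shown that running Exp4 over orderings from a log of the game is close to the most economical use of memory for near-optimal sleeping bandit regret. This holds when $K$ exceeds a constant and the horizon is polynomial in $n$ and polynomially larger than $nK$. It holds even for i.i.d. rounds and unlimited computation. The same regret can be obtained with nearly $K$ times less memory under full information.

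Our bounds determine the trade-off, up to an arbitrarily small power of $n$, for $K^2T/n\le M\le KT$. For smaller memories a gap remains, and we do not know whether the rate $(n^3K^2T^3/M)^{1/4}$ can be attained there. Our results also do not settle the question of Kleinberg et al. about running time, since a polynomial-time algorithm is free to keep the entire log.
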